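# The Exact High-Probability Error of Least Squares for Marginally Stable Stochastic Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the high-probability error of least squares for switched linear systems with Gaussian noise, i.i.d. or Markov switching, and marginal mean-square stability. For trajectory length $T$ and failure probability $e^{-k}$, the error in each mode has one of three orders: $\sqrt{k/T}$, $\sqrt{k/(T\log(T/k))}$, or $k/T$. In the first two cases we find the error up to a factor arbitrarily close to one. It equals the error of a Gaussian regression whose information matrix is $T$ times a clipped gramian. This holds whenever $T/k$ exceeds a system-dependent threshold, so it covers exponentially small failure probabilities even when the states are heavy tailed. We give matching lower bounds for all estimators. We also show that the mean gramian used in an earlier bound can predict a rate that is not attained.

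**Keywords:** Switched linear systems, Identification, Sample complexity, Moderate deviations

## 1. INTRODUCTION

A model learned from one trajectory is useful for control only if its error can be bounded with high confidence. For a single linear system, the least squares (LS) error is well understood. The small-ball method of [2] covers marginally stable systems. For strictly stable systems, [3] is sharp up to a universal constant, [4] recovers the scaling of the central limit theorem, and [5] studies moderate deviations.

Random switching adds a difficulty. A run of expanding modes can produce a very large state, so the states may have power-law tails even under Gaussian noise [6]. Second moments may then be dominated by switching sequences that are almost never observed.

For switched systems, [7] obtains the rate $\sqrt{n/T}$, up to logarithmic factors, under mean-square stability, and [8] gives almost sure rates. For deterministic switching, the squared error bound of [9] has order $n(\log\operatorname{tr}\Gamma+\log(1/\delta))/T_l$, where $\Gamma$ is a gramian and $T_l$ counts the visits to mode $l$. The nonlinear results of [10] assume a drift condition that makes the states sub-Gaussian. Our starting point is Theorem 1 of Musavi and Dullerud [1]. For marginally mean-square stable systems, it states the error bound

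$$C_n\sqrt{\frac{n\log(n/\delta)+\log\det(\bar\Gamma_T\bar\Gamma_j^{-1})}{\bar T\,\lambda_{\min}(\bar\Gamma_j)}}\tag{1}$$

with probability at least $(1-\delta)\mathbb P[T_l\ge\bar T]$. Here $\bar\Gamma_j$ is the mean gramian, and $\bar T/j$ must exceed a constant times the numerator.

This paper determines the error itself, under the same stability assumption and for both switching models of [1]. One consequence is that, for fixed $j$, the determinant in (1) disappears, $n\log(n/\delta)$ becomes $(2\sqrt n+\sqrt{2\log(1/\delta)})^2$, and the leading constant is arbitrarily close to one. The gramian also needs correcting: it must be clipped and weighted by the active mode, and Section 4 shows that (1) can fail otherwise. To our knowledge, neither the exact constant over this range of $\delta$ nor the classification into three rates was known. The threshold on $T/\log(1/\delta)$ in our theorems depends on the system, and we do not compute it.

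Section 2 sets up the problem, Section 3 gives the results, and Section 4 works out examples. The proofs are in the Appendix.

## 2. PROBLEM STATEMENT

### 2.1. Notation

We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_F$ for the Frobenius norm, and $G^\dagger$ for the pseudoinverse. Positive constants $c,C$ may change from line to line. They depend only on the system unless stated otherwise, and $\asymp$ means equality up to such constants. The symbols $o_P$ and $O_P$ denote orders in probability. The $n\times n$ matrix $\Xi$ has independent standard normal entries.

### 2.2. Problem Statement

Consider the system

$$x_{t+1}=A_{\phi_t}x_t+\eta_t,\qquad x_0=0,\tag{2}$$

where $x_t\in\mathbb R^n$ and the $\eta_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$. The LS error does not depend on $\sigma$, so we take $\sigma=1$. The observed signal $\phi_t$ is an irreducible, aperiodic discrete-time Markov chain (DTMC) on $\{1,\dots,L\}$, independent of the noise. It has transition matrix $P$, stationary law $\pi$, and an arbitrary initial law. This includes i.i.d. switching. Let $\Phi_{t,s}=A_{\phi_{t-1}}\cdots A_{\phi_s}$, with $\Phi_{s,s}=I$.

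Fix a mode $l$, and set

$$D_t=\mathbb 1\{\phi_t=l\},\qquad V_T=\sum_{t<T}D_tx_tx_t^\top,\qquad S_T=\sum_{t<T}D_t\eta_tx_t^\top .$$

The LS estimate $\hat A_l$ is any minimizer of $\sum_{t<T}D_t|x_{t+1}-Ax_t|^2$. Its error $\Delta_T=\hat A_l-A_l$ satisfies $\Delta_TV_T=S_T$. We seek the smallest valid high-probability bound,

$$\epsilon_T(\delta)=\min\{\epsilon\ge0:\ \mathbb P[|\Delta_T|>\epsilon]\le\delta\}.$$

Throughout, $k=\log(1/\delta)$.

## 3. ANALYSIS

We first define the stability class and the quantities that govern the error.

**Definition 1:** System (2) is *marginally mean-square stable* if its noise-free response has bounded second moments, that is, $\sup_t\mathbb E_\pi|\Phi_{t,0}|^2<\infty$.

We assume this everywhere except in Lemma 1. The matrices $A_i$ may be singular or unstable, and they may share invariant subspaces.

**Definition 2:** For $p=1,2$, let $\Pi_p$ be the orthogonal projector onto the subspace

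$$W_p=\{w\in\mathbb R^n:\ \mathbb E_\pi[D_r|w^\top\Phi_{r,0}|^p]\to0\text{ as }r\to\infty\}.$$

Note that $W_2\subseteq W_1$. Mode $l$ has *type I* if $W_2\ne\{0\}$, *type II* if $W_2=\{0\}\ne W_1$, and *type III* if $W_1=\{0\}$.

**Definition 3:** For $y\ge1$, the *clipped gramians* are

$$G_p(y)=\sum_{r\ge0}\mathbb E_\pi\Big[D_r\,\Pi_p\Phi_{r,0}\Phi_{r,0}^\top\Pi_p\,\mathbb 1\{|\Pi_p\Phi_{r,0}|^2\le y\}\Big].$$

Put $g_2(y)=1$ and $g_1(y)=\log y$. The symbols $W,\Pi,G,g$ refer to $p=2$ in type I and to $p=1$ in type II. Let $\lambda(y)\ge\pi_l$ be the smallest eigenvalue of $G(y)$ on $W$.

For a horizon $m$, let $\bar V_m$ be the conditional mean of $V_m$ given the switching. Let $K_w$ be the matrix that maps $\eta=(\eta_0,\dots,\eta_{m-1})$ to $(D_tw^\top x_t)_{t<m}$. Its entry $(t,s)$, for $1\le s\le t$, is the row $D_tw^\top\Phi_{t,s}$. We call $t-s$ the *lag* of that entry. Thus

$$w^\top V_mw=|K_w\eta|^2,\qquad w^\top\bar V_mw=|K_w|_F^2 .$$

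The first lemma turns estimates for one window into an exponential bound for the whole trajectory. It needs no stability assumption.

**Lemma 1:** Let $Q\succ0$, $m\ge1$, $a,b\ge1$ and $\gamma\in(0,1/2)$. Suppose that, for every initial mode and every $\theta\in\mathbb R^n$,

$$\mathbb P[\operatorname{tr}(Q^{-1}\bar V_m)>b]+\mathbb P[\theta^\top V_m\theta<\theta^\top Q\theta]\le4e^{-a}.\tag{3}$$

Let $\Lambda=(C_0n^2\sqrt{ab}/\gamma)^{7n}$, with $C_0$ a universal constant, and let $\rho=\Lambda e^{-(1-\gamma)a/2}$. If $\rho\le1/2$, then for every $T$,

$$\mathbb P\big[|\Delta_TQ^{1/2}|^2\ge a\big]\le2\Lambda\rho^{\lfloor T/m\rfloor}.$$

The proof uses an offset process, as in [11, 12]. We restart it at times chosen from the switching signal. Within a window, the response to the inherited state lies in a subspace of dimension at most $n$ that is independent of the new noise. The size of that state therefore never enters the bound.

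The second lemma supplies the one-window estimates at the scale

$$N_m=\sqrt m\,\Pi_2+\sqrt{m\log m}\,(\Pi_1-\Pi_2)+m(I-\Pi_1).$$

**Lemma 2:** The following hold for every initial mode, as $y,m\to\infty$.

- **(a)** $G_2(y)$ has a finite limit, and $|G_1(y)|\le C\log y$. Uniformly over $y\le y'\le y\log y$, we have $G_1(y')-G_1(y)=o(\log y)$. In type II, $G_1(y)\succeq c(\log y)\Pi_1$.
- **(b)** Uniformly over unit $w\in W_p$,
$$|K_w|_F^2=m\,w^\top G_p(m)w+o_P(mg_p(m)),\qquad |K_w|^2=o_P(mg_p(m)).$$
- **(c)** $\mathbb P[\operatorname{tr}(N_m^{-2}\bar V_m)\le C]\to1$.
- **(d)** There is $c_0>0$ such that, for each $a\ge1$, all large $m$, and all $\theta$,
$$\mathbb P[\theta^\top V_m\theta<c_0a^{-2}|N_m\theta|^2]\le e^{-a}.$$
- **(e)** In types I and II, $N_m^{-1}V_mN_m^{-1}\Pi=G(m)/g(m)+o_P(1)$.

Let $q(\delta,G)$ be the $(1-\delta)$-quantile of $|\Xi(G^\dagger)^{1/2}|$. Our main result is the following.

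**Theorem 1:** Let system (2) be marginally mean-square stable.

(i) Suppose mode $l$ has type I or II. For every $\gamma\in(0,1)$ there is $m_0$, depending only on $\gamma$ and the system, such that for all $\delta\in(0,1/2]$ and all $T\ge m_0k$,

$$(1-\gamma)\frac{q(\delta,G(T/k))}{\sqrt T}\ \le\ \epsilon_T(\delta)\ \le\ (1+\gamma)\frac{q(\delta,G(T/k))}{\sqrt T}.\tag{4}$$

(ii) Suppose mode $l$ has type III. There are $\delta_0,m_0>0$ such that $ck/T\le\epsilon_T(\delta)\le Ck/T$ for all $\delta\le\delta_0$ and $T\ge m_0k$.

A condition of the form $T\ge m_0k$ is needed in general. Under i.i.d. switching, mode $l$ is never observed with probability $(1-\pi_l)^T$. The next theorem shows that, at high confidence, no estimator improves on LS locally.

**Theorem 2:** For every $\gamma\in(0,1)$ there are $\delta_0,m_0>0$ with the following property. For $\delta\le\delta_0$ and $T\ge m_0k$, there are two systems, differing from (2) only by changes of norm at most $C\epsilon_T(\delta)$ in the matrices, such that:

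- In types I and II, every estimator of mode $l$ has error at least $(1-\gamma)\epsilon_T(\delta)$ with probability greater than $\delta$ on one of them. On both, the LS error is at most $(1+\gamma)\epsilon_T(\delta)$ with probability at least $1-\delta$.
- In type III, every estimator has error at least $c\,\epsilon_T(\delta)$ with probability greater than $\delta$ on one of them.

For comparison with (1), define

$$\Gamma_j=\sum_{r<j}\mathbb E_\pi[D_r\Phi_{r,0}\Phi_{r,0}^\top]\succeq\pi_lI .$$

**Corollary 1:** For every $j\ge1$ and $\gamma\in(0,1)$ there is $m_0$ such that, for all $\delta\le1/2$ and $T\ge m_0k$, with probability at least $1-\delta$,

$$|\hat A_l-A_l|\le(1+\gamma)\,\frac{2\sqrt n+\sqrt{2\log(1/\delta)}}{\sqrt{T\lambda_{\min}(\Gamma_j)}}.\tag{5}$$

### 3.1. i.i.d. case

If mode $l$ has probability $p_l$, then $\Gamma_j=p_l\bar\Gamma_j$. The denominator in (5) is therefore that of (1), with the full expected count $p_lT$ in place of $\bar T$. No separate failure probability for the switching signal is needed.

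### 3.2. DTMC case

Under Markov switching, the active mode is correlated with the state, so $D_r$ must stay inside the expectation. If the system is mean-square stable, then $W_2=\mathbb R^n$ and every mode has type I. In that case $G(\infty)=\Sigma_l$, where

$$\Sigma_j=\pi_jI+\sum_iP_{ij}A_i\Sigma_iA_i^\top,\qquad j=1,\dots,L.$$

The bound (4) contains no spectral-gap factor.

### 3.3. Asymptotic Bound

As $k\to\infty$ and $T/k\to\infty$, Theorem 1 gives the rates below. The last column is obtained by solving for $T$.

| Type | Error $\epsilon_T(\delta)$ | Samples for accuracy $\epsilon$ |
|---|---|---|
| I | $(1+o(1))\sqrt{2k/(T\lambda(\infty))}$ | $(2+o(1))\,k/(\lambda(\infty)\epsilon^2)$ |
| II | $(1+o(1))\sqrt{2k/(T\lambda(T/k))}$, with $\lambda(y)\asymp\log y$ | $\asymp k/(\epsilon^2\log(1/\epsilon))$ |
| III | $\asymp k/T$ | $\asymp k/\epsilon$ |

## 4. EXAMPLES

The following scalar examples can be solved in closed form. Let $z_\delta$ be the $(1-\delta)$-quantile of $|\mathcal N(0,1)|$.

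First, take $A_1=0$ and $A_2=\sqrt2$, chosen independently with equal probability. Then $\mathbb E\Phi_{r,0}^2=1$ and $\mathbb E|\Phi_{r,0}|=2^{-r/2}$. Both modes have type II, with $G(y)=(1+\lfloor\log_2y\rfloor)/2$. Hence

$$\epsilon_T(\delta)=(1+o(1))\,z_\delta\sqrt{\frac{2}{T\log_2(T/k)}}.$$

Here $\bar\Gamma_j=j$. For fixed $\delta$, take $\bar T=T/4$ and let $j$ be a small multiple of $T$. Then (1) would give an error $O(1/T)$, so (1) fails for this system. By contrast, the system $A_1=1$, $A_2=-1$ has the same mean gramians and has type III. Second moments alone thus cannot determine the rate.

Next, take $(A_1,A_2,A_3)=(0,\beta,0)$, with $P_{11}=P_{12}=1/2$ and $P_{23}=P_{31}=1$, started in stationarity. This system is mean-square stable. For $l=2$ we have $G=1/4$, so $\epsilon_T(\delta)\sim2z_\delta/\sqrt T$ for every $\beta$. However, $\bar\Gamma_j=1+\beta^2/4$ for $j\ge2$. Omitting $D_r$ can therefore overstate the information by an arbitrarily large factor.

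## APPENDIX

We use the following standard facts (see, e.g., [13]).

- *Anderson's inequality:* $\mathbb P[|X+v|^2<a]\le\mathbb P[|X|^2<a]$ for a centered Gaussian vector $X$ and a fixed $v$.
- *Hypercontractivity:* a Gaussian polynomial $f$ of degree at most two satisfies $\|f\|_{L^r}\le(r-1)\|f\|_{L^2}$ for $r\ge2$.
- *Paley–Zygmund:* $\mathbb P[X\ge\mathbb EX/2]\ge(\mathbb EX)^2/(4\mathbb EX^2)$ for $X\ge0$.
- *Gaussian matrix norm:* $\mathbb P[|\Xi|>2\sqrt n+\sqrt{2k}]\le e^{-k}$.

**Proof:** (proof of Lemma 1) All constants in this proof are universal. Define

$$Z(s,s')=\sup_{|u|=1,\ \theta^\top Q\theta=a}\ \sum_{s\le t<s'}D_t\big[(u^\top\eta_t)(\theta^\top x_t)-(\theta^\top x_t)^2\big].$$

This quantity is subadditive over adjacent intervals. If $|\Delta_TQ^{1/2}|^2\ge a$, there are a unit $u$ and $h\in(0,1]$ such that $\theta=h\Delta_T^\top u$ satisfies $\theta^\top Q\theta=a$. Then $u^\top S_T\theta=h^{-1}\theta^\top V_T\theta$, so $Z(0,T)\ge0$.

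Let $\tau$ be the largest $j\le m$ with $\operatorname{tr}(Q^{-1}\bar V_j)\le b$. Since $\bar V_1=0$, we have $\tau\ge1$. The matrices $\bar V_j$ increase in $j$, and $\bar V_{j+1}$ depends only on $\phi_0,\dots,\phi_j$, so $\tau$ is a stopping time. We claim that, from *any* initial state and mode, and for any fixed $j$,

$$\mathbb Ee^{(1-\gamma)Z(0,\tau)}\le\rho,\qquad\mathbb Ee^{(1-\gamma)Z(0,\tau\wedge j)}\le\Lambda.\tag{6}$$

*Removing the initial state.* Let $\tau'$ be either endpoint in (6), and write $x_t=\Phi_{t,0}x_0+x_t^\circ$. For $t<\tau'$, let $H$ have rows $\eta_t^\top$, and let $X$ have rows $\sqrt a\,D_t(x_t^\circ)^\top Q^{-1/2}$. Apply Gram–Schmidt to the columns of the matrix with rows $D_t(\Phi_{t,0}x_0)^\top$. This gives a matrix $F$ with the same range, whose $n$ columns are orthonormal or zero. It does not depend on the noise. Then

$$Z(0,\tau')\le\sup_{|u|=|w|=1,\ v\in\mathbb R^n}\ell(u,w,v),\qquad\ell=u^\top H^\top\psi-|\psi|^2,\quad\psi=Xw+Fv.$$

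*A fixed triple.* Given the switching, $\psi$ is predictable. Hence $\mathbb Ee^{\ell+|\psi|^2/2}=\mathbb Ee^{2\ell}=1$. It follows that $\mathbb Ee^\ell\le1$ and, by Cauchy–Schwarz,

$$\mathbb Ee^\ell\le e^{-a/2}+\mathbb P[|\psi|^2<a]^{1/2}.$$

For $\tau'=\tau$, apply Anderson's inequality given the switching, and then (3) with $\theta=\sqrt a\,Q^{-1/2}w$. This yields

$$\mathbb P[|\psi|^2<a]\le\mathbb P[\tau<m]+\mathbb P[\tau=m,\ |Xw|^2<a]\le4e^{-a}.$$

In this case, therefore, $\mathbb Ee^\ell\le3e^{-a/2}$.

*The supremum.* Put $\Omega=1+|X|+|H^\top X|+|H^\top F|$. Given the switching, the expected squared Frobenius norms of these three matrices are at most $ab$, $nab$ and $n^2$. Hypercontractivity gives $\|\Omega\|_{L^r}\le Crn\sqrt{ab}$.

For fixed $u,w$, the vector $v=F^\top(Hu/2-Xw)$ maximizes $\ell$ and has norm at most $\Omega$. On $\{\Omega\le R\}$, the function $\ell$ is $CR^2$-Lipschitz on $\{|u|,|w|\le1,\ |v|\le R\}$. On this event, $\sup\ell$ exceeds the maximum over a deterministic net of at most $(CR)^{7n}$ triples by at most one.

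Take $r=(7n+1)/\gamma$ and $R_0=2\|\Omega\|_{L^r}$. Split according to the least $i\ge0$ with $\Omega\le2^iR_0$. The $i$th event has probability at most $2^{-ri}$. By Hölder's inequality,

$$\mathbb Ee^{(1-\gamma)\sup\ell}\le e\sum_{i\ge0}2^{-r\gamma i}(C2^iR_0)^{7n}\big(\sup\mathbb Ee^\ell\big)^{1-\gamma}\le\frac\Lambda3\big(\sup\mathbb Ee^\ell\big)^{1-\gamma}.$$

This proves (6).

*Joining the windows.* Restart the stopping rule at the end of each window. At least $\lfloor T/m\rfloor$ windows end by time $T$. By subadditivity, the strong Markov property and (6), the event that exactly $j$ windows end by time $T$ contributes at most $\rho^j\Lambda$ to $\mathbb Ee^{(1-\gamma)Z(0,T)}$. Summing over $j\ge\lfloor T/m\rfloor$ and applying Markov's inequality proves the lemma. ■

To prove Lemma 2, we pass to independent matrices. Realize the chain as $\phi_{t+1}=f_t(\phi_t)$, where the random maps $f_t$, $t\in\mathbb Z$, are i.i.d. and independent of $\phi_0$ and the noise. From now on, "the switching" includes these maps. Set

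$$B_t=\sum_ie_{f_t(i)}e_i^\top\otimes A_i,\qquad\Psi_{t,s}=B_{t-1}\cdots B_s .$$

Then

$$\Psi_{t,s}(e_{\phi_s}\otimes I)=e_{\phi_t}\otimes\Phi_{t,s}.\tag{7}$$

The $B_t$ take finitely many values, so we may fix $M\ge2$ with $|B_t|\le M$. Also, $\sup_r\mathbb E|\Psi_{r,0}|^2<\infty$. Define

$$\mathcal W_p=\{v:\mathbb E|v^\top\Psi_{r,0}|^p\to0\},\qquad\|\Psi\|_p=\sup\{|v^\top\Psi|:v\in\mathcal W_p,\ |v|\le1\}.$$

By (7), $w\in W_p$ if and only if $e_l\otimes w\in\mathcal W_p$. Moreover, $D_t|\Pi_p\Phi_{t,s}|\le\|\Psi_{t,s}\|_p$. Let $d_p(w)=\operatorname{dist}(w,W_p)$.

**Lemma 3:** The following hold for $p=1,2$.

- **(a)** $\|\cdot\|_p$ is submultiplicative on products of the $B_t$, and $\mathbb E\|\Psi_{r,0}\|_p^p\le Ce^{-cr}$.
- **(b)** There is $s_0$ such that $\mathbb E[D_t|w^\top\Phi_{t,s}|^p]\ge c\,d_p(w)^p$ for $t\ge s\ge s_0$. Under $\pi$, one can take $s_0=0$.
- **(c)** Let $R$ be a fixed matrix with $v^\top R=0$ for all $v\in\mathcal W_p$, and let $Y=\sup_{r\ge0}|\Psi_{0,-r}R|$. If $p=1$, then $\mathbb EY^2<\infty$. If $p=2$, then $\mathbb P[Y^2>y]\le C|R|^2/y$.
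- **(d)** For some $\kappa\in(0,1)$ and all large $y$,
$$\mu(y):=\sum_{r\ge0}\mathbb P[\|\Psi_{r,0}\|_1^2>y]\le C(\log y)^{1-\kappa}/y .$$

**Proof:** (proof of Lemma 3) Let $\nu_r(v)=(\mathbb E|v^\top\Psi_{r,0}|^p)^{1/p}$ and $\nu=\limsup_r\nu_r$. Then $\nu$ is a finite seminorm with kernel $\mathcal W_p$, so $\nu\asymp\operatorname{dist}(\cdot,\mathcal W_p)$. By independence,

$$\nu_{r+1}(v)^p=\mathbb E\,\nu_r(B_0^\top v)^p,\qquad\nu_{r+j}(v)\le C\nu_r(v).$$

(a) The first relation shows that $\mathcal W_p$ is invariant under every value of $B_0^\top$. This gives submultiplicativity. The sequence $\mathbb E\|\Psi_{r,0}\|_p^p$ is then submultiplicative and tends to zero, so it decays exponentially.

(b) The second relation gives $\nu_r\ge c\nu$. The seminorm $w\mapsto\nu(e_l\otimes w)$ has kernel $W_p$, so it is comparable to $d_p$. Now use (7) and the bound $\min_i\mathbb P[\phi_s=i]\ge c$ for $s\ge s_0$.

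(c) The first relation gives $\nu(v)^p\le\mathbb E\nu(B_0^\top v)^p$. Hence $\nu(\Psi_{0,-r}^\top v)^p$ is a nonnegative submartingale in $r$. It is bounded in $L^2$ if $p=1$ and in $L^1$ if $p=2$. Since $|v^\top R|\le C|R|\nu(v)$ for all $v$, Doob's inequalities applied to a basis give (c).

(d) Put $z_r=\|\Psi_{0,-r}\|_1^2$. By (a), lags above $r_y=\lceil C\log y\rceil$ contribute at most $C/y$ to $\mu(y)$. At the first $r$ with $z_r>y$, we have $z_r\le M^2y$. The expected number of exceedances from then on is at most $\sum_i\mathbb P[z_i>M^{-2}]\le C$. Thus

$$\mu(y)\le C\,\mathbb P\big[\max_{r\le r_y}z_r>y\big]+C/y .$$

Let $R$ be the orthogonal projector onto $\mathcal W_2^\perp$, and let $j=\lfloor\log r_y/(4\log M)\rfloor$. For large $y$, no exceedance occurs before lag $j$. For $r\ge j$,

$$\sqrt{z_r}\le M^j\sup_i|\Psi_{0,-i}R|+|\Psi_{0,j-r}|\,\|\Psi_{j-r,-r}\|_2 .$$

The last term has second moment at most $Ce^{-cj}$. By (c) and a union bound, the probability above is at most $C(M^{2j}+r_ye^{-cj})/y$. The choice of $j$ gives (d). ■

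**Proof:** (proof of Lemma 2) (a) The limit of $G_2$ is finite by Lemma 3(a). The $r$th term of $G_1(y)$ has norm at most $C\min(1,\sqrt y\,e^{-cr})$, and these bounds sum to $O(\log y)$. Terms with $M^{2r}\le y$ are not clipped, so Lemma 3(b) gives the lower bound in type II. Finally, Lemma 3(d) gives

$$|G_1(y')-G_1(y)|\le\sum_{i\ge0:\,2^iy<y'}2^{i+1}y\,\mu(2^iy)\le C(\log y)^{1-\kappa}\log\log y .$$

(b) By linearity and polarization, it suffices to treat a fixed $w$.

Let $p=2$. For fixed $j$, the part of $K_w$ with lags below $j$ has bounded operator norm. By the ergodic theorem, its squared Frobenius norm is $m\,w^\top\Gamma_jw+o_P(m)$. The remaining part has expected squared Frobenius norm at most $Cme^{-cj}$. Letting $j\to\infty$ proves both claims.

For $p=1$ we truncate, as in Feller's treatment of the St. Petersburg game [14]. Index the entries by closed intervals $\alpha=[s,t]$, and put $z_\alpha=\|\Psi_{t,s}\|_1^2$. Call $\alpha$ *short* if $t-s\le C'\log m$, and *long* otherwise. For $C'$ large, Lemma 3(a) gives

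$$\mathbb E\sum_{\alpha\text{ long}}\sqrt{z_\alpha}=o(1/m).\tag{8}$$

Let $y=m(\log m)^{1-\kappa/2}$ and $\bar z_\alpha=\min(z_\alpha,y)$. The probability that some $z_\alpha$ exceeds $y$ is at most $m\mu(y)$, which tends to zero.

If $\alpha$ and $\alpha'$ intersect, their union splits into a left piece, the intersection, and a right piece. Submultiplicativity gives

$$\bar z_\alpha\bar z_{\alpha'}\le y\sqrt{z_\alpha z_{\alpha'}}\le y\,z_{\alpha\cap\alpha'}\sqrt{z_{\rm left}}\sqrt{z_{\rm right}} .$$

The three random factors are independent. The first has bounded mean, and the means of the other two decay exponentially in their lengths. Each such splitting comes from at most four ordered pairs. Therefore

$$\sum_{\substack{\alpha,\alpha'\text{ short}\\ \alpha\cap\alpha'\ne\emptyset}}\mathbb E\bar z_\alpha\bar z_{\alpha'}\le Cym\log m=o(m^2\log^2m).\tag{9}$$

Let $X_\alpha=D_t|w^\top\Phi_{t,s}|^2\mathbb 1\{|\Pi_1\Phi_{t,s}|^2\le y\}\le\bar z_\alpha$. Its conditional mean given $\phi_s$ is bounded, and the chain converges to $\pi$ exponentially fast. So $\mathbb EX_\alpha$ is within $Ce^{-cs}$ of its stationary value. For the same reason, intervals separated by a gap $d$ have covariance at most $Ce^{-cd}$ in absolute value.

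The sum of $X_\alpha$ over short intervals thus has mean $m\,w^\top G_1(y)w+O(\log^2m)$. Disjoint pairs contribute $O(m\log^2m)$ to its variance, and (9) bounds the rest. Chebyshev's inequality, (8) and part (a) give the first claim.

For the second claim, let $\hat K$ be the scalar matrix with entries $\sqrt{z_\alpha}$ on short intervals and zero elsewhere. Then

$$|\hat K|^4\le\sum_{t,t',s,s'}\hat K_{ts}\hat K_{t's}\hat K_{t's'}\hat K_{ts'}\le\sum_{\substack{\alpha,\alpha'\text{ short}\\ \alpha\cap\alpha'\ne\emptyset}}z_\alpha z_{\alpha'} .$$

Here nonzero terms have $\max(s,s')\le\min(t,t')$, and we used the arithmetic–geometric mean inequality. The short part of $K_w$ has norm at most $|\hat K|$. With probability tending to one, $z_\alpha=\bar z_\alpha$ for all $\alpha$. So (8) and (9) give $|K_w|^2=o_P(m\log m)$.

(c) By (a) and (b), it remains to show that $\sum_{s\le t<m}|\Psi_{t,s}|^2\le Cm^2$ with probability tending to one.

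Let $\mathcal U=\{x:\mathbb E|\Psi_{r,0}x|\to0\}$. This is the space $\mathcal W_1$ for the transposed matrices, to which the proofs of Lemma 3(a) and (c) also apply. Choose complements

$$\mathcal W_1^\perp=E\oplus(\mathcal W_1^\perp\cap\mathcal U),\qquad\mathbb R^{nL}=E\oplus\mathcal U\oplus E'.$$

Let $R_1,R_2,R_3$ be the projections of the second decomposition. Then $R_1$ has range in $\mathcal W_1^\perp$ and vanishes on $\mathcal U$. The columns of $R_2$ lie in $\mathcal U$, and the rows of $R_3$ lie in $\mathcal W_1$. Inserting $I=R_1^2+R_2+R_3$ at the midpoint of $[s,t]$ gives

$$|\Psi_{t,s}|\le Y_tY_s'+\omega_{t,s},\qquad Y_t=\sup_{j\le t}|\Psi_{t,j}R_1|,\quad Y_s'=\sup_{j\ge s}|R_1\Psi_{j,s}|,$$

where $\omega_{t,s}\ge0$ and $\mathbb E\omega_{t,s}\le Ce^{-c(t-s)}$.

The sequences $Y_t$ and $Y_s'$ are stationary and ergodic, and they are square integrable by Lemma 3(c). Hence $m^{-2}\sum_tY_t^2\sum_s(Y_s')^2$ converges almost surely to a finite constant. The sum of $\omega_{t,s}$ over long intervals tends to zero in mean, after enlarging $C'$ if necessary. Short intervals contribute $O(m\log m)$ in expectation to $\sum|\Psi_{t,s}|^2$. This proves (c).

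(d) We use a small-ball argument in the spirit of [2]. First consider the lags at most $\log m/(10\log M)$ in $|K_\theta|_F^2$. By Lemma 3(b), and by the term of lag zero, their sum has mean at least $cm(|\theta|^2+d_2(\theta)^2\log m)$. Each term is at most $m^{1/5}|\theta|^2$. Counting intersecting pairs, and treating disjoint pairs as in (b), bounds the variance by $Cm^{7/5}(\log m)^3|\theta|^4$. The sum therefore exceeds half its mean with probability tending to one, uniformly in $\theta\ne0$.

Next, let $F(\theta)$ be the Frobenius norm of the part of $K_\theta$ with lags above $m/2$. Put $\theta''=(I-\Pi_1)\theta$. Jensen's inequality and Lemma 3(b) give $\mathbb EF(\theta'')\ge cm\,d_1(\theta)$. Also,

$$\mathbb EF(\theta'')^2\le Cm^2d_1(\theta)^2,\qquad\mathbb EF(\Pi_1\theta)=o(1)|\theta| .$$

By Paley–Zygmund, $F(\theta)\ge cm\,d_1(\theta)-|\theta|$ with probability at least $c$. Since

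$$|N_m\theta|^2\le m|\theta|^2+m(\log m)d_2(\theta)^2+m^2d_1(\theta)^2,$$

the two ranges of lags together give $\mathbb P[|K_\theta|_F^2\ge c|N_m\theta|^2]\ge c$.

Given the switching, Paley–Zygmund shows that $|K_\theta\eta|^2\ge|K_\theta|_F^2/2$ with probability at least $1/12$. Hence $\mathbb P[\theta^\top V_m\theta\ge c|N_m\theta|^2]\ge c$. By Anderson's inequality, this holds from every initial state. Apply it successively to $J=\lceil a/c\rceil$ windows of length $\lfloor m/J\rfloor$. All of them fail with probability at most $e^{-a}$. Since $N_{\lfloor m/J\rfloor}\succeq N_m/(2J)$ for large $m$, (d) follows.

(e) Write $g=g(m)$. Take a unit $w\in W$ and a unit $v$ in one of the spaces $W_2$, $W_1\cap W_2^\perp$, $W_1^\perp$. We must show that

$$v^\top V_mw=m\,v^\top G(m)w+o_P(|N_mv|\sqrt{mg}).$$

Given the switching, the left side has variance at most $2|K_v|_F^2|K_w|^2$. By (b) and (c), this is $o_P(|N_mv|^2mg)$. It remains to treat the conditional mean $v^\top\bar V_mw$.

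- If $v\in W$, use (b) and polarization.
- If $v\perp W$ in type I, Cauchy–Schwarz and Lemma 3(a) give $\mathbb E|v^\top\bar V_mw|\le Cm$. This suffices because $|N_mv|\ge\sqrt{m\log m}$.
- If $v\perp W$ in type II, then $|N_mv|=m$. Short intervals contribute $O_P(m\log m)$. By (8), long intervals contribute at most $|K_v|_F\,o_P(1)=o_P(m)$. ■

**Proof:** (proof of Theorems 1 and 2) In types I and II it suffices to argue along sequences $(T,\delta)$ with $T/k\to\infty$. Passing to a subsequence, we may assume that $k$ converges or tends to infinity. When $k\to\infty$,

$$q(\delta,G(T/k))\sim\sqrt{2k/\lambda(T/k)}.\tag{10}$$

The upper estimate in (10) follows from the Gaussian matrix norm bound. The lower estimate follows by considering one coordinate in the least excited direction.

*Step 1: an exponential bound.* Fix $\gamma\in(0,1/4)$, and set $G=0$ in type III. Define

$$Q_m=(1-\gamma)mG(m)+\tfrac12\gamma c_0a^{-2}N_m^2 .$$

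The $W^\perp$ block of $V_m$ is positive semidefinite, so Lemma 2(e) gives $V_m\succeq mG(m)-o_P(1)N_m^2$. This is trivial in type III. Apply it to $(1-\gamma)V_m$, and apply Lemma 2(d) to $\gamma V_m$. For each fixed $a$, uniformly in $\theta$,

$$\mathbb P[\theta^\top V_m\theta<\theta^\top Q_m\theta]\le e^{-a}+o(1).$$

By Lemma 2(c), we can take $b=Ca^2/\gamma$ so that $\mathbb P[\operatorname{tr}(Q_m^{-1}\bar V_m)>b/8]\to0$. The constant $\Lambda$ then grows polynomially in $a$. Fix $a$ so large that $2\Lambda\le e^{\gamma a/2}$. Lemma 1 gives, for all large $m$ and every $T$,

$$\mathbb P\big[|\Delta_TQ_m^{1/2}|^2\ge a\big]\le\exp\Big(\frac a2-(1-2\gamma)\frac{aT}{2m}\Big).\tag{11}$$

*Step 2: upper bounds for large $k$.* Choose $m=\lfloor(1-3\gamma)aT/(2k)\rfloor$. Once $k$ exceeds a constant, the right side of (11) is at most $\delta$. Hence $\epsilon_T(\delta)^2\le a/\lambda_{\min}(Q_m)$. In type III we have $N_m=mI$, so $\epsilon_T(\delta)\le Ck/T$.

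In types I and II, $Q_m$ is block diagonal on $W\oplus W^\perp$. Its eigenvalues on $W^\perp$ have larger order than $m\lambda(m)$. So $\lambda_{\min}(Q_m)\ge(1-\gamma)m\lambda(m)$ for large $m$. Lemma 2(a) gives $\lambda(m)\sim\lambda(T/k)$. Since $\gamma$ is arbitrary, (10) yields the upper bound in (4) when $k\to\infty$.

*Step 3: bounded $k$ in types I and II.* Applying (11) with $m=\lfloor T/J\rfloor$, for arbitrarily large fixed $J$, shows that $\Delta_TN_T=O_P(1)$. Write $g=g(T)$, and pass to a subsequence on which $G(T)/g\to G_*$. By Lemma 2(a), $G_*$ is positive definite on $W$, and $G(T/k)/g\to G_*$ as well. The normal equations give

$$(\Delta_TN_T)(N_T^{-1}V_TN_T^{-1}\Pi)=S_T\Pi/\sqrt{Tg}.$$

The right side is a martingale sum with conditionally Gaussian increments, and $\Pi V_T\Pi/(Tg)\to G_*$ in probability. It therefore converges in law to $\Xi G_*^{1/2}$. Indeed, if the noises are realized as Brownian increments, each linear functional of this sum is a Brownian motion evaluated at its quadratic variation.

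We also have $\sqrt{Tg}\,\Delta_T(I-\Pi)\to0$ in probability. Lemma 2(e) now shows that $\sqrt{Tg}\,\Delta_T$ converges in law to $\Xi(G_*^\dagger)^{1/2}$. The norm of this limit has a continuous, strictly increasing distribution function on $(0,\infty)$. Its quantiles are therefore the limits of the corresponding quantiles, which proves both sides of (4).

*Step 4: lower bounds for $k\to\infty$ in types I and II.* We use Bahadur's change of measure [15] on a suitable set of switching sequences. Put

$$m=\lfloor T/k\rfloor,\qquad\lambda=\lambda(m),\qquad\epsilon_*=\sqrt{2k/(T\lambda)}.$$

Let $w\in W$ be a unit eigenvector of $G(m)$ with eigenvalue $\lambda$, and let $u$ be any unit vector.

Cover the horizon by $\lceil T/m\rceil\sim k$ blocks of length $m$. Call a block *good* if, with time measured from its start,

$$|K_w|_F^2\le(1+\zeta_m)m\lambda,\qquad|K_w|^2\le\zeta_mm\lambda,\qquad\|\Psi_{m,0}\|_1\le\tfrac12,$$

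$$\sum_{t=0}^m\big(\|\Psi_{t,0}\|_1+\|\Psi_{m,t}\|_1\big)\le m^{1/8}.$$

By Lemmas 2(b) and 3(a), we can choose $\zeta_m\to0$ so that each block is good with conditional probability $1-o(1)$, uniformly in the past. The event $\mathcal H$ that all blocks are good thus has probability $e^{-o(k)}$.

Let $K$ be the matrix $K_w$ for the full horizon $T$. On $\mathcal H$, submultiplicativity bounds the Frobenius norm of its block $(i,j)$, for $i>j$, by $m^{1/4}2^{-(i-j-1)}$. Together these blocks have operator norm at most $2m^{1/4}$ and squared Frobenius norm $O(k\sqrt m)$. Hence, on $\mathcal H$,

$$\epsilon_*^2|K|_F^2\le(2+o(1))k,\qquad\epsilon_*|K|=o(1).\tag{12}$$

For fixed $|h|\le1$, let $\mathbb P^h$ be the law obtained by replacing $A_l$ with $A_l+h\epsilon_*uw^\top$. Let $U$ be the isometry $(\psi_t)\mapsto(\psi_tu)$. The perturbed states are those of (2) driven by the noise $R\eta$, where

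$$R=(I-h\epsilon_*UK)^{-1}.$$

The inverse exists because $UK$ is strictly triangular. In particular, $\psi=(D_tw^\top x_t)_t$ equals $KR\eta$.

On $\mathcal H$ we have $|R-I|=o(1)$. By (12), given such a switching sequence, $\epsilon_*^2|\psi|^2$ has mean at most $(2+o(1))k$ and variance $o(k)$. Moreover,

$$\log\frac{d\mathbb P^h}{d\mathbb P^{h'}}=(h-h')\epsilon_*\sum_t\psi_tu^\top\eta_t+\tfrac12(h-h')^2\epsilon_*^2|\psi|^2,$$

and the first term has mean zero and variance $O(k)$. So the log-likelihood ratio is at most $((h-h')^2+o(1))k$ with $\mathbb P^h[\,\cdot\mid\mathcal H]$-probability tending to one. For any event $\mathcal E$, it follows that

$$\mathbb P^h[\mathcal E\mid\mathcal H]\ge\tfrac12\quad\Longrightarrow\quad\mathbb P^{h'}[\mathcal E]\ge e^{-((h-h')^2+o(1))k}.\tag{13}$$

We next bound the LS error under $\mathbb P^h$. On a window of length $m'\asymp m$, Lemma 2(b) gives $|R-I|=o_P(1)$. When $(1-\gamma)I\preceq RR^\top\preceq4I$, the perturbed $\bar V_{m'}$ is at most four times the original one. In that case, given the switching, the perturbed $\theta^\top V_{m'}\theta$ also stochastically dominates $1-\gamma$ times the original one. So (3) holds with $(1-\gamma)Q_{m'}$ and the same $a,b$. Thus (11) holds under $\mathbb P^h$ for this window length and matrix.

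This has two consequences. First, Step 2 applies under $\mathbb P^h$, which gives the LS guarantee in Theorem 2. Second, take $m'$ to be a large fixed multiple of $m$. Then the LS error under $\mathbb P^h$ exceeds $\gamma\epsilon_*$ with probability at most $e^{-c_\gamma k}$, for some $c_\gamma>0$. This probability still tends to zero after conditioning on $\mathcal H$.

Now (13), with $h=1-\gamma$ and $h'=0$, shows that eventually

$$\mathbb P[|\Delta_T|\ge(1-2\gamma)\epsilon_*]>\delta .$$

Together with (10), this completes (4) and shows that $\epsilon_T(\delta)\sim\epsilon_*$.

For an arbitrary estimator $\tilde A$, one of the events $\{u^\top(\tilde A-A_l)w\le0\}$ and $\{u^\top(\tilde A-A_l)w\ge0\}$ has $\mathbb P^0[\,\cdot\mid\mathcal H]$-probability at least $1/2$. Apply (13) with $h=0$, taking $h'=1-\gamma$ in the first case and $h'=-(1-\gamma)$ in the second. The error is then at least $(1-\gamma)\epsilon_*$ with probability greater than $\delta$. Since $\gamma$ is arbitrary, Theorem 2 follows in types I and II.

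*Step 5: lower bounds in type III.* Here $A_l\ne0$. Otherwise $\Phi_{r,0}$ would vanish after the first visit to $l$, and uniform integrability would give $W_1=\mathbb R^n$.

For $0<\xi\le1/2$, let $\mathbb P'$ be the law obtained by replacing every $A_i$ with $(1-\xi)A_i$. Then $\mathbb E'|x_t|^2\le C/\xi$. Consequently,

$$\mathbb E'|V_T|+\mathbb E'|S_T|^2\le CT/\xi,\qquad\mathrm{KL}(\mathbb P'\|\mathbb P)=\frac{\xi^2}2\sum_{t<T}\mathbb E'|A_{\phi_t}x_t|^2\le C\xi T .$$

Choose unit vectors $u,w$ with $u^\top A_l=|A_l|w^\top$, and suppose that $\xi T$ is large. For $t\ge T/2$, conditional Gaussianity, Jensen's inequality and Lemma 3(b) give

$$\mathbb E'[D_t|w^\top x_t|]\ge c\Big(\sum_{s=s_0}^t(1-\xi)^{2(t-s)}\Big)^{1/2}\ge c/\sqrt\xi .$$

A second use of Jensen's inequality gives $\mathbb E'(w^\top V_Tw)^{1/2}\ge c\sqrt{T/\xi}$. By the Paley–Zygmund and Markov inequalities, there is a constant $c_1\in(0,1/2]$ such that, with $\mathbb P'$-probability at least $c_1$,

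$$w^\top V_Tw\ge cT/\xi,\qquad|V_T|\le CT/\xi,\qquad|S_T|\le C\sqrt{T/\xi}.$$

Under $\mathbb P'$, we have $(\hat A_l-A_l)V_T=S_T-\xi A_lV_T$. On the event above, therefore,

$$|\hat A_l-A_l|\ge\frac{\xi|A_l|\,w^\top V_Tw-|S_T|}{|V_T|}\ge c\xi .$$

By the data processing inequality, $\mathbb P'[\mathcal E]\ge c_1$ implies $\mathbb P[\mathcal E]\ge\exp(-(C\xi T+\log2)/c_1)$. Take $\xi=c_2k/T$ with $c_2$ small. For large $k$ this probability exceeds $\delta$, so $\epsilon_T(\delta)\ge ck/T$.

Finally, for any estimator let $\mathcal E=\{|\tilde A-(1-\xi)A_l|<\xi|A_l|/2\}$. If $\mathbb P'[\mathcal E]<1/2$, its error is at least $\xi|A_l|/2$ with probability greater than $\delta$ under $\mathbb P'$. Otherwise $\mathbb P[\mathcal E]>\delta$, and the same conclusion holds under $\mathbb P$. ■

**Proof:** (proof of Corollary 1) In types I and II, the first $j$ terms of $G(y)$ are not clipped once $y\ge M^{2j}$. For such $y$ we have $\lambda(y)\ge\lambda_{\min}(\Gamma_j)$. The Gaussian matrix norm bound gives $q(\delta,G(y))\le(2\sqrt n+\sqrt{2k})/\sqrt{\lambda(y)}$, so (4) implies (5).

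In type III, monotonicity in $\delta$ extends the bound $\epsilon_T(\delta)\le Ck/T$ to all $\delta\le1/2$. This is below the right side of (5) once $T/k$ is large. ■
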